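# Recovering the Full Evidence of Singular Models by Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

After a resolution of singularities, the generalized gamma mean-field family is known to capture the $\log n$ term of the log evidence of a singular model. We determine what it captures beyond that term and show how to obtain the rest. First, we compute its optimal evidence lower bound up to $o(1)$, for every multiplicity, every positive continuous prior factor, and the empirical likelihood. The result corrects an earlier claim that the family matches the dimension-dependent part of the leading coefficient. Second, we replace the resolution map by a network with four affine coupling layers. For analytic models on a box, networks of size polylogarithmic in $n$ then attain the entire log evidence up to a vanishing error, including the $\log\log n$ term and the random constant.

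## 1 Introduction

Neural networks are singular statistical models, and their posteriors need not be asymptotically Gaussian. Singular learning theory (Watanabe, 2009) supplies a **resolution map** $w=g(\xi)$ under which the posterior is locally proportional to

$$\exp\big(-n\xi^{2k}+\sqrt n\,\xi^{k}\zeta_n(\xi)\big)\,\xi^h\,b(\xi).\tag{1}$$

Here $k,h\in\mathbb N^d$ are multi-indices, $b$ is a positive function, and $\zeta_n$ is an empirical process. The paper *Variational Inference via Resolution of Singularities*, cited below as VIRS, approximates (1) by a product of generalized gamma densities and proposes to learn $g$ with coupling layers. Its main theorem treats one chart, multiplicity one, constant $b$ and $\zeta_n=0$. We remove these restrictions and give a guarantee for the coupling layers themselves.

Fix a realizable **model-truth-prior triplet** $(p,p_0,\varphi)$ with compact parameter set $W\subset\mathbb R^d$. Given independent observations $(x_i,y_i)$ from the truth, put

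$$K_n(w)=\frac1n\sum_{i=1}^n\log\frac{p_0(y_i|x_i)}{p(y_i|x_i,w)},\qquad K(w)=EK_n(w).$$

The **normalized evidence** is $\bar Z(n)=\int_We^{-nK_n}\varphi\,dw$, and the posterior density is $p_n=e^{-nK_n}\varphi/\bar Z(n)$.

## 2 Variational objectives for singular models

For a density $q$ and a change of variables $g$, the normalized evidence lower bound is

$$\Psi(q,g)=-E_q\,nK_n(g(\xi))-\mathrm{KL}\big(q\,\|\,\varphi(g)|g'|\big)\le\log\bar Z(n).$$

We write $\mathrm{KL}(q\|f)=\int q\log(q/f)$ even when $f$ is not normalized. Replacing $K_n$ by $K$ defines $\Psi_K$ and $\bar Z_K(n)$. One has $\bar Z_K(n)\sim Cn^{-\lambda}(\log n)^{m-1}$, where $\lambda$ is the real log canonical threshold (RLCT), $m$ is its multiplicity, and $C$ is the **leading coefficient**.

A **generalized gamma** density on $(0,\infty)$ is proportional to $x^{\theta_1-1}\exp(-\theta_2x^{\theta_3})$ with $\theta\in(0,\infty)^3$. Let $\mathcal Q$ be the family of products of such densities truncated to $(0,1]$. This is the family $\mathcal Q_{(0,1]}$ of VIRS. Let $\mathcal P\supset\mathcal Q$ be the family of all product densities on the unit cube.

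Theorem 5.1 of VIRS asserts, for $m=1$ and constant $b$, that

$$\sup_{q\in\mathcal Q}\Psi_K(q,g)=-\lambda\log n+\log C(d),\tag{2}$$

where $C(d)$ collects the factors of $C$ that depend on $d$. General $b$ is left open there.

**Contribution.** Theorem 5.1 below gives the exact value in a resolution chart, for all $m$, all positive continuous $b$, and the empirical objective:

$$\sup_{q\in\mathcal Q}\Psi(q,g)=-\lambda\log n+c_{\mathcal Q}(\zeta_n)+o_P(1).$$

It does the same for $\mathcal P$. Under the hypotheses of (2) the constant is explicit. It shows that (2) is false in general, with an error that can be linear in $d$.

Theorem 6.1 then reaches the goal behind (2). It keeps the family $\mathcal Q$ and lets $G$ range over four-layer coupling networks of size $(\log n)^{O(1)}$. When $W$ is a box and $d\ge2$, it gives

$$\sup_{q\in\mathcal Q,\;G}\Psi(q,G)=\log\bar Z(n)-o_P(1).$$

This holds for any multiplicity and any number of charts, and the family is defined without reference to a resolution map.

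**Remark.** *Both theorems concern the optimal value of the objective. Neither says that gradient descent finds it.*

## 3 Singular learning theory

Write $\|\cdot\|_{\rm Lip}$ for the supremum norm plus the Lipschitz constant. We use resolution of singularities through the following condition.

**Condition (S).** There are finitely many maps $g_\alpha:[0,1]^d\to W$, each analytic near the cube. Each comes with multi-indices $k\ne0$ and $h$, a constant $a>0$, a Lipschitz function $b\ge0$ with $b(0)>0$, and random functions $\zeta_n$. (We usually suppress $\alpha$.) They satisfy:

1. With $r=\sqrt{na}\,\xi^k$, we have $nK(g_\alpha(\xi))=r^2$ and $nK_n(g_\alpha(\xi))=r^2-r\zeta_n(\xi)$.
2. $\varphi\,dw=\sum_\alpha(g_\alpha)_\#(\xi^hb\,d\xi)+\varphi_{\rm out}$, where $\varphi_{\rm out}$ is a nonnegative measure carried by $\{K\ge\epsilon\}$ for some $\epsilon>0$.
3. $K$ is Lipschitz, $\|K_n-K\|_{\rm Lip}=o_P(1)$, and $\|\zeta_n\|_{\rm Lip}=O_P(1)$.

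On a box, (S) follows from Watanabe's Fundamental Conditions I and II, which VIRS assumes. Items 1 and 2 are Main Theorem 6.1 and Theorem 6.5 of Watanabe (2009), with the charts rescaled and a smooth partition of unity absorbed into $b$. For item 3, both $\zeta_n$ and $\sqrt n(K_n-K)$ are normalized sums of independent, centred, $L^2$-valued analytic functions. Their derivatives of each order have bounded second moments, so Sobolev embedding bounds their Lipschitz norms.

In one chart, set $\lambda_j=(h_j+1)/(2k_j)\in(0,\infty]$ and

$$\lambda=\min_j\lambda_j,\qquad I=\{j:\lambda_j=\lambda\},\qquad m=|I|.$$

For a continuous function $z$ on the cube and $\rho\in\mathbb R$, define

$$Z(n,z)=\int_{[0,1]^d}e^{-n\xi^{2k}+\sqrt n\,\xi^kz(\xi)}\xi^hb\,d\xi,\qquad S_\lambda(\rho)=\int_0^\infty s^{\lambda-1}e^{-s+\rho\sqrt s}\,ds.$$

The standard asymptotic formula (Watanabe, 2009, Chapter 4 and Theorem 6.7) is

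$$Z(n,z)\sim C(z)\,n^{-\lambda}(\log n)^{m-1},\tag{3}$$

$$C(z)=\frac1{(m-1)!\prod_{j\in I}2k_j}\int\big[b\,S_\lambda(z)\big]_{\xi_I=0}\prod_{j\notin I}\xi_j^{h_j-2\lambda k_j}\,d\xi_j .$$

Monotonicity in $b$ and $z$ extends (3) from smooth to continuous functions. It also gives uniformity over compact sets of $z$.

The RLCT of the triplet is the least $\lambda$ over all charts. Its multiplicity is the greatest $m$ among charts with that $\lambda$. Charts attaining both are **essential**. Summing (3) over charts gives

$$\log\bar Z(n)=-\lambda\log n+(m-1)\log\log n+\log\sum_{\alpha\text{ essential}}a_\alpha^{-\lambda}C_\alpha(\zeta_{\alpha,n})+o_P(1).\tag{4}$$

## 4 Related work

Bhattacharya, Pati and Plummer (2020) introduced the generalized gamma approximation and proved $\sup_q\Psi_K\ge-\lambda\log n-O(1)$. They studied the sharpness of this bound through coordinate ascent in dimension two. Wei and Lau (2023) improved the constant and deduced a bounded deterministic gap when $m=1$. Plummer, Bhattacharya, Pati and Yang (2025) showed in every dimension that coordinate ascent converges to one of $m$ fixed points, each recovering the leading order of the evidence. We know of no earlier determination of the optimal constant for general $b$ and $\zeta_n$, nor of a vanishing gap for general singular models with a flow of polylogarithmic size.

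Affine coupling layers are due to Dinh, Sohl-Dickstein and Bengio (2017). Koehler, Mehta and Risteski (2021) proved that three such layers are universal in Wasserstein distance. We borrow their device of passing a lattice label between the two blocks. Universality alone gives no useful size bound here, because the posterior concentrates on a singular set as $n$ grows.

Our size bound rests on the subanalytic geometry of van den Dries, Macintyre and Marker (1994), Comte, Lion and Rolin (2000), and Cluckers and Miller (2011). Related approximation results for ReLU networks concern analytic functions (E and Wang, 2018) and definable classification problems (Kinn and Petersen, 2026). We also use three classical devices: arithmetic coding, simulation of Boolean circuits by networks, and hard-wiring a good random choice (Adleman, 1978).

## 5 The exact value of the mean-field approximation

In this section we fix one chart $g$ with $K(g(\xi))=\xi^{2k}$ and $\varphi(g)|g'|=\xi^hb$, where $b$ is continuous and positive. A constant $a\neq1$ would only replace $n$ by $an$. For continuous $z$, put

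$$\Psi_{n,z}(q)=E_q\big[-n\xi^{2k}+\sqrt n\,\xi^kz(\xi)+\log b(\xi)\big]-\mathrm{KL}(q\|\xi^h).$$

Then $\Psi_K(q,g)=\Psi_{n,0}(q)$ and $\Psi(q,g)=\Psi_{n,\zeta_n}(q)$.

The limiting constant has two ingredients. The first is one-dimensional. For a density $\nu$ on $(0,\infty)$, let

$$\Phi_\rho(\nu)=-\mathrm{KL}\big(\nu\,\|\,s^{\lambda-1}e^{-s+\rho\sqrt s}\big).$$

Its supremum over all $\nu$ is $\Lambda_{\mathcal P}(\rho)=\log S_\lambda(\rho)$. Let $\Lambda_{\mathcal Q}(\rho)$ be its supremum over untruncated generalized gamma densities. Both equal $\log\Gamma(\lambda)$ at $\rho=0$.

The second lives on a face of the cube. For $i\in I$, let a prime denote deletion of coordinate $i$, and let $b_i,z_i$ be the restrictions of $b,z$ to $\xi_i=0$. For a density $q'$ of $\xi'$, set

$$A=E_{q'}\xi'^{2k'},\qquad\rho_i(q')=A^{-1/2}E_{q'}\big[\xi'^{k'}z_i\big],$$

$$R_i(q')=-\lambda\log A+E_{q'}\log b_i-\mathrm{KL}(q'\|\xi'^{h'})-\log(2k_i).$$

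By Cauchy–Schwarz, $|\rho_i(q')|\le\|z\|_\infty$.

**Theorem 5.1.** *Let $\mathcal F$ be $\mathcal Q$ or $\mathcal P$. The constant*

$$c_{\mathcal F}(z)=\max_{i\in I}\ \sup_{q'\in\mathcal F}\big\{R_i(q')+\Lambda_{\mathcal F}(\rho_i(q'))\big\}$$

*is finite, and uniformly for $z$ in compact subsets of $C([0,1]^d)$,*

$$\sup_{q\in\mathcal F}\Psi_{n,z}(q)=-\lambda\log n+c_{\mathcal F}(z)+o(1).$$

*In particular, if $\|\zeta_n\|_{\rm Lip}=O_P(1)$, then $\sup_{q\in\mathcal F}\Psi(q,g)=-\lambda\log n+c_{\mathcal F}(\zeta_n)+o_P(1)$.*

*Proof.* **Step 1: restriction to a face.** Let $i\in I$ and $q=q_i\otimes q'$. Define $\Psi^i$ like $\Psi_{n,z}$, with $b_i,z_i$ in place of $b,z$. Let $\nu$ be the law of $s=nA\xi_i^{2k_i}$. Since $\xi_i^{h_i}d\xi_i=(nA)^{-\lambda}s^{\lambda-1}ds/(2k_i)$, we have the identity

$$\Psi^i(q)=-\lambda\log n+R_i(q')+\Phi_{\rho_i(q')}(\nu).\tag{5}$$

As $q_i$ ranges over generalized gamma densities truncated to $(0,1]$, the law $\nu$ ranges over those truncated to $(0,nA]$.

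Put $T=E_qn\xi^{2k}=E_\nu s$. Let $\omega$ be a bounded modulus of continuity for both $z$ and $\log b$. Cauchy–Schwarz gives

$$|\Psi_{n,z}(q)-\Psi^i(q)|\le E_q\omega(\xi_i)+\big(T\,E_q\omega(\xi_i)^2\big)^{1/2}.\tag{6}$$

The right side tends to zero whenever $T$ stays bounded and $E_q\xi_i^{2k_i}\to0$.

**Step 2: lower bound.** Fix $i\in I$ and $q'\in\mathcal F$ with $R_i(q')$ finite, and write $\rho=\rho_i(q')$. For $\mathcal Q$, fix any generalized gamma density $\nu$. For $\mathcal P$, let $\nu$ maximize $\Phi_\rho$. Choose $q_i$ so that $s$ has law $\nu$ truncated to $(0,nA]$.

By dominated convergence, the value of $\Phi_\rho$ at the truncation tends to $\Phi_\rho(\nu)$. Also $T$ is bounded, and $E\xi_i^{2k_i}=T/(nA)\to0$. Applying (5) and (6) and optimizing over the fixed choices gives

$$\liminf_n\Big(\sup_{\mathcal F}\Psi_{n,z}+\lambda\log n\Big)\ge c_{\mathcal F}(z)>-\infty.\tag{7}$$

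**Step 3: near-maximizers approach a face.** Let $q\in\mathcal P$. For $k_j>0$, put $\mu_j=E_q\xi_j^{2k_j}\in(0,1]$. Gibbs' inequality gives

$$-\mathrm{KL}(q_j\|\xi_j^{h_j})\le1+\log\int_0^\infty x^{h_j}e^{-x^{2k_j}/\mu_j}dx=\lambda_j\log\mu_j+1+\log\frac{\Gamma(\lambda_j)}{2k_j}.$$

For $k_j=0$, the left side is at most zero. Independence gives $T=n\prod_{k_j>0}\mu_j$, and $E_q\sqrt n\,\xi^kz\le(T+\|z\|_\infty^2)/2$. Hence, uniformly in $q$ and $n$,

$$\Psi_{n,z}(q)+\lambda\log n\le O(1)-\frac T2+\lambda\log T+\sum_{k_j>0}(\lambda_j-\lambda)\log\mu_j.\tag{8}$$

The right side is bounded above, so (7) shows that $c_{\mathcal F}(z)$ is finite.

Now choose $q_n\in\mathcal F$ within $1/n$ of the supremum. Pass to a subsequence along which $\Psi_{n,z}(q_n)+\lambda\log n$ tends to its upper limit. By (7) and (8), $T$ stays in a compact subset of $(0,\infty)$, and each $\mu_j$ with $j\notin I$ stays away from zero. Thus $\prod_{j\in I}\mu_j=O(1/n)$.

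Along a further subsequence, some fixed $i\in I$ has $\mu_i\to0$, and so $nA=T/\mu_i\to\infty$. With $\rho_n=\rho_i(q_n')$, equations (5) and (6) give

$$\Psi_{n,z}(q_n)+\lambda\log n=R_i(q_n')+\Phi_{\rho_n}(\nu_n)+o(1).\tag{9}$$

**Step 4: upper bound.** For $\mathcal P$, the right side of (9) is at most $c_{\mathcal P}(z)+o(1)$ by definition.

For $\mathcal Q$, note that $R_i$ is bounded above, because $c_{\mathcal P}(z)$ is finite and $\rho_i$ is bounded. By (7) and (9), $\Phi_{\rho_n}(\nu_n)$ is therefore bounded below. Lemma A.1 gives $\Phi_{\rho_n}(\nu_n)\le\Lambda_{\mathcal Q}(\rho_n)+o(1)$. So (9) is at most $c_{\mathcal Q}(z)+o(1)$.

**Step 5: uniformity.** The function $z\mapsto\sup_{\mathcal F}\Psi_{n,z}$ is increasing and convex, so $c_{\mathcal F}$ is too. In particular $t\mapsto c_{\mathcal F}(z+t)$ is continuous on $\mathbb R$. If $z_n\to z$ uniformly, then for each $t>0$ we eventually have $z-t\le z_n\le z+t$. Hence both $\sup_{\mathcal F}\Psi_{n,z_n}+\lambda\log n$ and $c_{\mathcal F}(z_n)$ tend to $c_{\mathcal F}(z)$. This proves uniformity on compact sets. The last assertion follows because Lipschitz balls are compact. $\square$

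By (3), the variational gap in the chart is

$$\log Z(n,z)-\sup_{\mathcal F}\Psi_{n,z}=(m-1)\log\log n+\Delta_{\mathcal F}(z)+o(1),$$

where $\Delta_{\mathcal F}(z)=\log C(z)-c_{\mathcal F}(z)$. To evaluate it, define for $\mu>\lambda$

$$\delta(\lambda,\mu)=-\log\sup_{\beta>0}E\big[(\beta Ue^{1-\beta U})^\lambda\big],\qquad U\sim\mathrm{Beta}(\mu-\lambda,1).$$

**Corollary 5.2.** *The following hold for both families.*

*(a) We have $\delta(\lambda,\mu)>0$. If $b$ is constant, then*

$$\Delta_{\mathcal F}(0)=\sum_{j:\ \lambda<\lambda_j<\infty}\delta(\lambda,\lambda_j)-\log(m-1)!-(m-1)\log\frac{e^\lambda\Gamma(\lambda)}{\lambda^\lambda}.$$

*(b) If $m=1$ and at least two $k_j$ are positive, then $\Delta_{\mathcal F}(z)>0$ for every $b$ and $z$.*

*Proof.* (a) The expectation defining $\delta$ is continuous in $\beta$, is always below one, and tends to zero as $\beta\to0$ or $\beta\to\infty$. So $\delta>0$.

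For constant $b$ and $z=0$, the optimization separates over $j\ne i$. A coordinate with $k_j=0$ contributes $-\log(h_j+1)$, which is approached in $\mathcal Q$ as $\theta_2\to0$. For $k_j>0$, use $-\log\mu_j=\sup_\beta(1+\log\beta-\beta\mu_j)$ and then maximize over $q_j$. The contribution is

$$\log\sup_{\beta>0}\frac1{2k_j}\int_0^1(\beta ue^{1-\beta u})^\lambda u^{\lambda_j-\lambda-1}\,du .$$

For each $\beta$, the maximizing $q_j\propto\xi_j^{h_j}\exp(-\lambda\beta\xi_j^{2k_j})$ is a truncated generalized gamma density.

The supremum of the integral is $e^{-\delta(\lambda,\lambda_j)}/(\lambda_j-\lambda)$ if $\lambda_j>\lambda$, and $e^\lambda\lambda^{-\lambda}\Gamma(\lambda)$ if $\lambda_j=\lambda$. The formula follows by comparison with

$$C(0)=\frac{b\,\Gamma(\lambda)}{(m-1)!\prod_{j\in I}2k_j\prod_{j\notin I}(h_j+1-2\lambda k_j)}.$$

(b) Let $I=\{i\}$. Consider the probability density

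$$\pi(v,\xi')=\frac{v^{\lambda-1}\exp\big(-v\xi'^{2k'}+\sqrt v\,\xi'^{k'}z_i\big)\,\xi'^{h'}b_i}{2k_i\,C(z)},\qquad v>0.$$

Substituting $v=s/A$ gives

$$R_i(q')+\Phi_{\rho_i(q')}(\nu)=\log C(z)-\mathrm{KL}\big(\mathrm{law}(v)\otimes q'\,\|\,\pi\big).$$

If $\Delta_{\mathcal F}(z)=0$, Pinsker's inequality makes $\pi$ a total variation limit of product measures, and hence a product measure. But $\partial_v\log\pi\to-\xi'^{2k'}$ as $v\to\infty$, and this limit depends on $\xi'$. $\square$

## 6 Recovering the evidence with coupling layers

Section 5 shows that an exact resolution map generally leaves a gap. We now close it by changing the map.

Let $W=[0,1]^d$; any box reduces to this by rescaling. Fix any split of the coordinates into two nonempty blocks $(u,v)$. An **affine coupling layer** is a map $(u,v)\mapsto(u,\ v\odot e^{s(u)}+t(u))$, or the same map with the blocks exchanged. Here $s$ and $t$ are feedforward ReLU networks with linear outputs, and skip connections are allowed.

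To keep the output in $W$, we finish by applying to each coordinate the increasing bijection

$$\sigma_\tau(x)=\tau\log(1+e^{x/\tau})-\tau\log(1+e^{(x-1)/\tau}),\qquad\sigma_\tau:\mathbb R\to(0,1).$$

Let $\mathcal G_L$ consist of the maps formed by four alternating coupling layers, with at most $L$ units and nonzero weights in total, followed by $\sigma_\tau$ for some $\tau>0$.

**Theorem 6.1.** *Let $d\ge2$ and assume (S). Suppose $\varphi$ is Lipschitz on $W$ and $\int_W\varphi^{-\gamma}<\infty$ for some $\gamma>0$. There is a constant $\kappa$, depending only on the triplet, with the following property. For integers $N=N_n\to\infty$ with $N\le n$, and $L=N^{d+2}(\log n)^\kappa$,*

$$0\le\log\bar Z(n)-\sup_{q\in\mathcal Q,\ G\in\mathcal G_L}\Psi(q,G)=O_P(1/N).$$

*The same holds for $\bar Z_K(n)$ and $\Psi_K$, with error $O(1/N)$.*

Thus the optimal bound has the full expansion (4). For each fixed $\beta>0$, polylogarithmic size gives a gap of $O_P((\log n)^{-\beta})$. The assumption on $\varphi$ holds for any positive smooth function times a nonzero, nonnegative analytic function, by (12) below.

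The geometric input is the following lemma, proved in Appendix B.

**Lemma 6.2.** *Let $\psi:[0,1]^d\to[0,1]^D$ have nonconstant components, analytic near the cube. With the inequality read coordinatewise, put*

$$V(y)=\int_{[0,1]^d}\mathbf 1\{\psi(\xi)\le y\}\,\xi^h\,d\xi .$$

*For each $B\ge2$, there is a Boolean circuit with $B^{O(1)}$ gates that reads $O(B)$ binary digits of any $y\in[0,1]^D$ and returns $V(y)$ to within $2^{-B}$.*

*Proof of Theorem 6.1.* Each $G\in\mathcal G_L$ is injective and locally bi-Lipschitz, so

$$\log\bar Z(n)-\Psi(q,G)=\mathrm{KL}(G_\#q\,\|\,p_n)\ge0.$$

Fix $R$. We work on the event that $\|K_n-K\|_{\rm Lip}\le\epsilon/2$ and that $\|\zeta_n\|_{\rm Lip}\le R$ in every chart. For large $R$ and $n$, its probability is arbitrarily close to one. It therefore suffices to obtain a gap $O(1/N)$ on this event. Implied constants may depend on $R$, but exponents will not. The deterministic statement is the case $K_n=K$, $\zeta_n=0$.

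Put $\chi_n=n^{-\lambda}(\log n)^{m-1}$. Applying (3) with $z=-R$ in an essential chart gives $\bar Z(n)\gtrsim\chi_n$. By (S), $e^{-nK_n}\le e^{R^2/4}$ almost everywhere for the prior. Consequently

$$\bar Z(n)\lesssim1,\qquad p_n\lesssim n^\lambda\varphi.\tag{10}$$

**Step 1: an approximation with computable box masses.** In each chart, let $\phi(\xi,r)=b(\xi)e^{-r^2+r\zeta_n(\xi)}$, with $r\ge0$ a free variable. Cut $[0,1]^d\times[0,N)$ into $N^{d+2}$ cubes of side $1/N$. Let $\phi^-$ equal the infimum of $\phi$ on each cube, and let it vanish for $r\ge N$.

Both $\phi$ and its gradient are $O((1+r)e^{-r^2+Rr})$. Hence

$$0\le\phi-\phi^-\lesssim N^{-1}e^{-r^2/2}.$$

Define

$$\mu=\sum_\alpha(g_\alpha)_\#\big(\phi^-(\xi,\sqrt{na}\,\xi^k)\,\xi^h\,d\xi\big).$$

Then $\mu\le e^{-nK_n}\varphi\,dw$. By (3), $\int e^{-na\xi^{2k}/2}\xi^hd\xi\lesssim\chi_n$ in every chart. Therefore

$$\bar Z(n)-\mu(W)\lesssim\chi_n/N+e^{-n\epsilon/2}\lesssim\bar Z(n)/N.$$

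So the probability measure $\nu=\mu/\mu(W)$ satisfies

$$\nu\le(1+O(1/N))\,p_n.\tag{11}$$

Apply Lemma 6.2 to $\psi_\alpha(\xi)=(\xi,\xi^k,g_\alpha(\xi))$, and call the resulting functions $V_\alpha$. The components of $g_\alpha$ are nonconstant because the pushforward in (S) is nonzero and absolutely continuous. All level sets of components of $\psi_\alpha$ are thus null.

For a box $Q\subset W$, inclusion–exclusion writes $\nu(Q)$ as a linear combination of $O(N^{d+2})$ values of the $V_\alpha$. The coefficients are $O(n^\lambda)$ and do not depend on $Q$. Each argument consists of fixed numbers and a corner of $Q$.

Let $M$ be the power of two in $[n^{\lambda+3},2n^{\lambda+3})$, and put $\eta=M^{-d-2}$. Hard-wire the coefficients and fixed numbers to $O(\log n)$ digits. We obtain a circuit of size $N^{d+2}(\log n)^{O(1)}$. Given a box $Q$ with corners in $M^{-1}\mathbb Z^d$, it returns a nonnegative multiple $\hat\nu(Q)$ of $\eta$ with $|\hat\nu(Q)-\nu(Q)|\le\eta$.

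**Step 2: arithmetic coding.** Label each grid cube of side $1/M$ by the concatenated binary digits of its lower corner. Labels have length $J=d\log_2M$. For a string $c$ of length at most $J$, the cubes whose labels begin with $c$ form a box $Q_c$.

Starting from $\ell_\emptyset=1$ and $F_\emptyset=0$, define

$$\ell_{c0}=\min\{\ell_c,\hat\nu(Q_{c0})\},\quad\ell_{c1}=\ell_c-\ell_{c0},\quad F_{c0}=F_c,\quad F_{c1}=F_c+\ell_{c0}.$$

Since $\ell_{c1}=\max\{0,\ell_c-\hat\nu(Q_{c0})\}$, induction gives $\ell_c\le\nu(Q_c)+|c|\eta$.

From now on, $|c|=J$. The intervals $[F_c,F_c+\ell_c)$ partition $[0,1)$, and their endpoints are multiples of $\eta$. With $J$ calls to the circuit, we can compute $(F_c,\ell_c)$ from $c$. With $J$ calls, we can also recover $c$ from the first $\log_2(1/\eta)$ digits of any point of its interval.

**Step 3: the divergence.** Let $\tilde q$ be any probability density on $W$ such that $\tilde q\le(1+2/n)M^d\ell_c$ on each $Q_c$. We claim that $\mathrm{KL}(\tilde q\|p_n)=O(1/N)$.

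Call $Q_c$ good if $\ell_c\ge nJ\eta$ and $\varphi\ge n/M$ throughout $Q_c$. On a good cube, $\ell_c\le\nu(Q_c)/(1-1/n)$. The Lipschitz bounds on $K_n$ and $\varphi$ show that $\log p_n$ oscillates there by $O(n/M+1/n)=O(1/n)$. By (11), $\log(\tilde q/p_n)\le O(1/N)$ on good cubes.

On any other cube, either $\ell_c<nJ\eta$ or $\varphi\lesssim n/M$ throughout. By (10) and (11), these cubes have total $\tilde q$-mass

$$O\big(M^dnJ\eta+n^{\lambda+1}/M\big)=O(n^{-2}).$$

On them we use

$$\log(\tilde q/p_n)\le O(n)+\log(1/\varphi)\le O(n)+\gamma^{-1}e^{-\gamma n}\varphi^{-\gamma}.$$

Their contribution to the divergence is at most $O(1/n)+O(M^de^{-\gamma n})$. This proves the claim.

**Step 4: four layers.** Write $Q_c=M^{-1}\big((\mathbf i,\mathbf j)+[0,1)^d\big)$, where $\mathbf i,\mathbf j$ are integer vectors for the two blocks. Read $c$ as an integer, and let $j$ be the integer whose base-$M$ digits are the entries of $\mathbf j$. Let $\mathbf e$ denote the first unit vector of either block.

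Starting from a uniform point $(u,v)\in[0,1)^d$, apply the following updates.

1. Find $c$ with $u_1\in[F_c,F_c+\ell_c)$. Replace $v$ by $v+c\mathbf e$.
2. Read $c=\lfloor v_1\rfloor$. Apply to $u_1$ an increasing affine map taking $[F_c,F_c+\ell_c)$ onto a subinterval of $[0,1)$ of length at least $1-1/n$. Then add $\mathbf i+Mj\mathbf e$ to $u$.
3. Read $\lfloor u\rfloor=\mathbf i+Mj\mathbf e$, which determines $c$. Replace $v$ by $(v-c\mathbf e+\mathbf j)/M$.
4. Read $\mathbf j=\lfloor Mv\rfloor$. Replace $u$ by $(u-Mj\mathbf e)/M$.

For update 2, take the affine map onto $[\frac1{4n},1-\frac1{4n})$ and round its log-slope and intercept. Since $\ell_c\ge\eta$ whenever $\ell_c>0$, keeping $O(\log n)$ digits changes its values by less than $1/(4n)$.

These updates are four alternating affine couplings. Their composite $H$ maps the slab over $[F_c,F_c+\ell_c)$ affinely onto a sub-box of $Q_c$ of relative volume at least $1-1/n$. Step 3 therefore applies to its output. For the uniform density $q_0$,

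$$\Psi(q_0,H)\ge\log\bar Z(n)-O(1/N).$$

Division and logarithms can be computed in time polynomial in the number of digits. So each $s$ and $t$ above is an affine function of the output bits of a circuit of size $N^{d+2}(\log n)^{O(1)}$. That circuit reads $O(\log n)$ digits of the conditioning block.

**Step 5: ReLU networks.** Extract those digits by successive thresholding and subtraction. Replace each threshold by the ramp $\min\{1,\max\{0,x/\varepsilon\}\}$. Implement the circuits with NAND gates $1-\mathrm{ReLU}(x+y-1)$. This gives a ReLU coupling network $H_\varepsilon$ of the required size.

Every simulated bit lies in $[0,1]$ for every input. Hence $H_\varepsilon$ and its log-Jacobian are bounded on the unit cube, uniformly in $\varepsilon$. For almost every input, no coordinate read in Step 4 is a dyadic rational. At such an input, $H_\varepsilon$ and its Jacobian determinant agree with those of $H$ once $\varepsilon$ is small.

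We use one elementary fact. If random points of $W$ converge almost surely and have uniformly bounded densities, then the expectations of any $f\in L^1(W)$ converge. This follows by approximating $f$ in $L^1$ by continuous functions.

Keep $n$ fixed. Apply the fact to $f=-nK_n+\log\varphi$, and apply bounded convergence to the log-Jacobian. For fixed $\tau$, this gives

$$\Psi(q_0,\sigma_\tau\circ H_\varepsilon)\to\Psi(q_0,\sigma_\tau\circ H)\qquad(\varepsilon\to0).$$

On $(0,1)$, we have $1/4\le\sigma_\tau'\le1$ for small $\tau$, while $\sigma_\tau(x)\to x$ and $\sigma_\tau'(x)\to1$. The same argument gives $\Psi(q_0,\sigma_\tau\circ H)\to\Psi(q_0,H)$ as $\tau\to0$.

Finally, $q_0$ is the uniform limit of members of $\mathcal Q$ with $\theta_1=\theta_3=1$ and $\theta_2\to0$. So the supremum over $\mathcal Q\times\mathcal G_L$ is at least $\Psi(q_0,H)$. $\square$

Some growth of the network is necessary. Appendix C gives a two-parameter model in which the gap diverges for every fixed $L$.

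## 7 Examples

Our **first example** satisfies the hypotheses of (2). Take $b=1$, $k=(1,\dots,1)$ and $h=(1,3,\dots,3)$. Then $\lambda=m=1$, and the gap tends to $(d-1)\delta(1,2)$, where

$$\delta(1,2)=-\log\sup_{\beta>0}\frac{e\,\big(1-(1+\beta)e^{-\beta}\big)}\beta\approx0.21 .$$

The coefficient printed in VIRS also differs from (3) by an extra factor $\prod_{j>m}2k_j$ in the denominator. With that coefficient, (2) would require $\delta(1,2)=\log2$. So (2) fails under either reading.

Our **second example** is $K=\xi_1^2\xi_2^2$ with the uniform prior. By Corollary 5.2, the best product density has gap $\log\log n-\frac12\log(2\pi e)+o(1)$.

Our **third example** is the $\tanh$ network with zero truth from Section 7 of VIRS. The widths used there, $576$ and $1024$, are perfect squares, so $m=2$ by the formula recalled in that section. Take a smooth positive prior on a box around the origin. In any essential chart, the optimal mean-field bound misses the log evidence by $\log\log n+O_P(1)$. The networks of Theorem 6.1 miss it by $o_P(1)$.

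## 8 Conclusion

In a resolution chart, mean-field inference loses $(m-1)\log\log n$ plus a constant that Theorem 5.1 identifies. Four coupling layers of polylogarithmic size remove this loss and account for all charts at once. The construction uses very steep ramps, and our exponent $\kappa$ is not explicit. The optimal exponent, and whether training can find comparable networks, remain open.

## References

- Adleman, L. (1978). Two theorems on random polynomial time. *FOCS*.
- Bhattacharya, A., Pati, D., Plummer, S. (2020). Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537.
- Bianconi, R. (1997). Nondefinability results for expansions of the field of real numbers by the exponential function and by the restricted sine function. *J. Symbolic Logic* 62.
- Cluckers, R., Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156. arXiv:0911.4373.
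- Comte, G., Lion, J.-M., Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44.
- Dinh, L., Sohl-Dickstein, J., Bengio, S. (2017). Density estimation using Real NVP. *ICLR*.
- van den Dries, L., Macintyre, A., Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140.
- van den Dries, L., Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* 85.
- E, W., Wang, Q. (2018). Exponential convergence of the deep neural network approximation for analytic functions. *Sci. China Math.* 61.
- Kinn, C., Petersen, P. (2026). Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks. arXiv:2607.01266.
- Koehler, F., Mehta, V., Risteski, A. (2021). Representational aspects of depth and conditioning in normalizing flows. *ICML*. arXiv:2010.01155.
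- Lion, J.-M., Speissegger, P. (2004). A geometric proof of the definability of Hausdorff limits. *Selecta Math.* 10.
- Plummer, S., Bhattacharya, A., Pati, D., Yang, Y. (2025). Asymptotic behavior of the coordinate ascent variational inference in singular models. *PMLR* 280, 652–674.
- VIRS. *Variational Inference via Resolution of Singularities*. Manuscript.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
- Wei, S., Lau, E. (2023). Variational Bayesian neural networks via resolution of singularities. arXiv:2302.06035.
- Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.

## A Removing the truncation

**Lemma A.1.** *Let $\nu_n$ be generalized gamma densities truncated to $(0,e^{l_n}]$, where $l_n\to\infty$. If $\rho_n$, $E_{\nu_n}s$ and $\Phi_{\rho_n}(\nu_n)$ are bounded, then $\Phi_{\rho_n}(\nu_n)\le\Lambda_{\mathcal Q}(\rho_n)+o(1)$.*

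*Proof.* The hypotheses bound the divergence of $\nu_n$ from $\mathrm{Gamma}(\lambda,1)$. The laws of $x=\log s$ are therefore tight. Let $f_n$ be the density of $x$, extended past $l_n$ by its formula $\mathrm{const}\cdot\exp(\theta_1x-\theta_2e^{\theta_3x})$. The function $u_n(x)=e^xf_n(x)$ is log-concave, and its integral up to $l_n$ is bounded.

Tightness gives $\eta>0$ and a bounded sequence $x_n$ with $u_n(x_n)\ge\eta$. The integral bound gives a constant $D$ such that, for large $n$, $u_n<\eta/e$ somewhere in $(x_n,x_n+D]$. By log-concavity,

$$u_n(x)\le\eta\,e^{-(x-x_n)/D}\qquad(x\ge x_n+D).$$

Hence $\varepsilon_n=\int_{l_n}^\infty u_n\to0$. For large $n$, we also have $f_n\le1$ on $[l_n,\infty)$ and $Y_n=\int_{\mathbb R}f_n\in[1,1+\varepsilon_n]$.

The untruncated density $\tilde\nu_n$ therefore satisfies

$$\begin{aligned}\Phi_{\rho_n}(\tilde\nu_n)&=\log Y_n+Y_n^{-1}\int_{\mathbb R}f_n\big(\lambda x-e^x+\rho_ne^{x/2}-\log f_n\big)dx\\&\ge Y_n^{-1}\big(\Phi_{\rho_n}(\nu_n)-(1+|\rho_n|)\varepsilon_n\big)=\Phi_{\rho_n}(\nu_n)-o(1).\qquad\square\end{aligned}$$

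## B Proof of Lemma 6.2

Here "subanalytic" means globally subanalytic. A function is **constructible** if it is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions.

A **term** is built from coordinates and constants using sums, products, reciprocals, roots and restricted analytic functions. Reciprocals and roots are set to zero where undefined. A restricted analytic function agrees on $[-1,1]^l$ with a function analytic near that cube, and vanishes outside it.

We use three published facts.

1. If $f(y,\xi)$ is subanalytic and integrable in $\xi$ for each $y$, then $\int f(y,\xi)\,d\xi$ is constructible (Comte, Lion and Rolin, 2000; Cluckers and Miller, 2011, Theorem 1.3).
2. A constructible function of $t$ that tends to zero as $t\to\infty$ is $O(t^{-\beta})$ for some $\beta>0$ (Cluckers and Miller, 2011, Proposition 1.5).
3. A subanalytic function agrees with a term on each piece of a finite partition defined by sign conditions on terms (van den Dries, Macintyre and Marker, 1994, Corollary 2.15 and the accompanying quantifier elimination).

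By the first two facts, every subanalytic $f$ on a cube satisfies

$$\mathrm{vol}\{0<|f|<1/t\ \text{ or }\ |f|>t\}=O(t^{-\beta})\quad\text{for some }\beta>0.\tag{12}$$

**Computation outside a small set.** Call $f:[0,1]^D\to\mathbb R$ *fast* if the following holds for some polynomial $P$. For each $B$, a circuit with at most $P(B)$ gates, inputs and outputs reads digits of $y$ and returns a fixed-point binary number. This number is within $2^{-B}$ of $f(y)$ outside a set of volume at most $2^{-B}$.

Coordinates and constants are fast. A fast function is bounded by $2^{P(B)+1}$ outside its exceptional set. Evaluating at a polynomially higher precision therefore shows that sums and products of fast functions are fast.

Suppose $f$ is fast and subanalytic. By (12), outside a set of volume $2^{-B-1}$, either $f=0$ or $2^{-O(B)}\le|f|\le2^{O(B)}$. An approximation to $O(B)$ digits then determines the sign of $f$, including whether it is zero. On each nonzero part of this range, reciprocals, roots and logarithms have Lipschitz constant $2^{O(B)}$ and are computable in polynomial time. So the sign, reciprocal and roots of $f$ are fast, and so is $\log f$ when $f>0$.

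Next let $f_1,\dots,f_l$ be fast and subanalytic, and let $F$ be restricted analytic. The signs of $f_j\pm1$ decide whether $(f_1,\dots,f_l)$ lies in $[-1,1]^l$. Cover this cube by finitely many small boxes, near each of which a Taylor series of the analytic extension converges geometrically. Taylor polynomials of degree $O(B)$ give error at most $2^{-B-1}$. They have $O(B^l)$ coefficients, which we hard-wire to $O(B)$ digits. Thus $F(f_1,\dots,f_l)$ is fast.

By induction, all terms are fast. By the third fact, all subanalytic functions are fast, and hence so are all constructible functions. By the first fact, $V$ is fast.

**Removing the exceptional set.** For each component $\psi_l$ and each $y\in\mathbb R$,

$$\big(\mathrm{vol}\{|\psi_l-y|\le t\}\big)^2\le\mathrm{vol}\{(\xi,\tilde\xi):|\psi_l(\xi)-\psi_l(\tilde\xi)|\le2t\}.$$

The analytic function $\psi_l(\xi)-\psi_l(\tilde\xi)$ is not identically zero, so its zero set is null. By (12), the right side is $O(t^\beta)$ for some $\beta>0$. Hence $V$ is Hölder continuous.

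Choose $B'=O(B)$ so that $V$ varies by at most $2^{-B-1}$ on each cube of side $2^{-B'}$. Take a circuit for $V$ with error at most $2^{-B-1}$ outside a set $X$ of volume less than $2^{-DB'}$.

Consider the shifts $t\in[0,2^{-B'})^D$ for which $y+t\in X$ for some grid point $y\in2^{-B'}\mathbb Z^D\cap[0,1)^D$. Their total volume is at most $\mathrm{vol}(X)$, so some shift is not among them. Hard-wire its digits after the first $B'$ digits of each input coordinate. The resulting circuit has error at most $2^{-B}$ everywhere. $\square$

## C Bounded networks do not suffice

**Proposition C.1.** *Consider the model $N(w_2-\sin w_1,1)$, the truth $N(0,1)$, and the uniform prior on $[0,1]^2$. For every fixed $L$,*

$$\log\bar Z_K(n)-\sup_{q\in\mathcal Q,\ G\in\mathcal G_L}\Psi_K(q,G)\to\infty .$$

*Proof.* We use three facts about sets definable with parameters in the real exponential field.

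- This structure is o-minimal and has analytic cell decomposition (Wilkie, 1996; van den Dries and Miller, 1994).
- Hausdorff limits of members of a bounded definable family of compact sets are definable (Lion and Speissegger, 2004).
- No restriction of sine to a nonempty open interval is definable (Bianconi, 1997).

Let $\pi_n\propto e^{-nK}$. These laws converge weakly to the law $\pi_\infty$ of $(X,\sin X)$, with $X$ uniform on $[0,1]$. Suppose that along a subsequence there are output densities $q_n$ with $\mathrm{KL}(q_n\|\pi_n)\le D$. For every event $E$,

$$q_n(E)\log\big(1/\pi_n(E)\big)\le D+\log2.\tag{13}$$

The tube $|w_2-\sin w_1|\le n^{-1/3}$ has $\pi_n$-mass tending to one. By (13), its $q_n$-mass also tends to one. Let $A_n=\{q_n\ge n^{1/4}\}$, a set of area at most $n^{-1/4}$. The part of the tube outside $A_n$ has $q_n$-mass at most $2n^{-1/12}$. So $q_n(A_n)\to1$, and (13) gives $\liminf\pi_n(A_n)>0$.

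The sets $A_n$ belong to one definable family. Indeed, there are finitely many architectures, and the normalizing constant of the source can be treated as a parameter. Along a subsequence, their closures have a definable Hausdorff limit $A$. Weak convergence gives $\pi_\infty(A)>0$.

In a definable family, horizontal and vertical sections have a bounded number of components. Thickening first horizontally and then vertically shows that the $t$-neighbourhood of $A_n$ has area at most $n^{-1/4}+O(t)$ for $t\le1$. So $A$ has area zero.

It follows that $A$ is a finite union of points, vertical segments and graphs of definable analytic functions. Since $\pi_\infty(A)>0$, one of these functions agrees with sine on a set of positive measure, and hence on an interval. This contradicts Bianconi's theorem. $\square$
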